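# Maximizing and Averaging over Sparse Candidate Networks: The "Interleaving" Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

When each variable has a few candidate parents, the best Bayesian network can be found by dynamic programming over a cluster tree of the candidate graph. The algorithm of Friedman, Nachman and Pe'er examines all $c!$ orders of a cluster of $c$ variables. We ask how much of this order information is needed, and whether the same information suffices for exact Bayesian averaging, where each network must be counted once.

We show that the cost of maximization by dynamic programming is $c!/(3\ln\frac32)^c\approx 0.822^c\,c!$ operations per variable, up to factors polynomial in $c$. We give an algorithm with this cost, and an unconditional matching lower bound for $(\max,+)$ circuits that holds with two candidates per variable. If the cluster tree is a path, both bounds become $c!/(2\ln 2)^c$. We then show that the sum over all networks, all edge posteriors, and an exact posterior sample can be computed within the same bounds. For these tasks, earlier techniques need $2^{\Theta(c^2)}$ table entries.

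## 1 Introduction

A common way to make structure learning feasible is to fix a short list of candidate parents for each variable. This is the basis of the Sparse Candidate algorithm of Friedman, Nachman and Pe'er [8]. The restricted problem is still NP-hard, but they show that it can be solved over a *cluster tree* of the candidate graph. With $k$ candidates per variable and clusters of size $c$, their procedure takes $O(2^k(c+1)!)$ operations per cluster. It prevents cycles by making the two sides of each separator agree on a total order of the separator.

To our knowledge, this dependence on $c$ has not been improved. Bonamy et al. [3] use the same order tables for directed feedback sets on graphs of treewidth $t$. They show that time $2^{o(t\log t)}n^{O(1)}$ would imply a subexponential algorithm for 3-SAT. A result of that kind does not say whether all the orders are needed.

Orders have a second drawback. A Bayesian learner wants a sum over networks, and a sum over orders counts a network once for every order that it respects. This is the familiar bias of order-based averaging [7, 15]. Unbiased sums can be computed in time exponential in the number of variables [14, 21, 22], or for networks with a small vertex cover [10]. On a cluster tree, the only method we know is to record the whole reachability relation on the separator, as the optimization algorithms of [9, 20] do. There are $2^{\Theta(c^2)}$ such relations.

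Our starting point is that a cluster tree keeps each family in one cluster. Each separator variable therefore receives all of its incoming arcs from one side, and the two sides need to agree only on pairs of variables that belong to different sides. We call such an agreement an *interleaving*. Put

$$\Phi_r(c)=\frac{c!}{\lambda_r^{\,c}},\qquad \lambda_r=r\ln\frac r{r-1},$$

so that $\lambda_2\approx1.386$ and $\lambda_3\approx1.216$. The table gives our bounds per variable, up to factors polynomial in $c$.

| Task | Earlier methods | Cluster trees | Cluster paths |
|---|---|---|---|
| Best network | $2^k\,c!$ | $\Phi_3(c)$ | $\Phi_2(c)$ |
| Sum, edge posteriors, exact sample | $2^{\Theta(c^2)}$ | $\Phi_3(c)$ | $\Phi_2(c)$ |
| Lower bound for $(\max,+)$ circuits, $k=2$ | | $\Phi_3(c)$ | $\Phi_2(c)$ |

Section 2 fixes the problems and notation. Section 3 introduces interleavings and uses them for maximization. Section 4 treats averaging, and Section 5 proves the lower bounds. Section 6 discusses what remains open.

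## 2 Background: Candidate Graphs and Cluster Trees

Let $V$ be a set of $n$ variables. Each $v\in V$ has a set $C_v\subseteq V\setminus\{v\}$ of at most $k$ *candidates*, and a weight $w(v,Y)$ for each $Y\subseteq C_v$. The *candidate graph* $H$ has an arc $u\to v$ for each $u\in C_v$. A *network* is a choice of parent sets $\mathbf{Pa}(v)\subseteq C_v$ whose arcs form no cycle. We consider two problems.

**Maximal Restricted Bayesian Network (MRBN)** [8]. Find a network that maximizes $\sum_v w(v,\mathbf{Pa}(v))$.

**Averaging.** Compute $Z=\sum_G\prod_v w(v,\mathbf{Pa}^G(v))$, where $G$ ranges over all networks.

In the second problem, $w(v,Y)\ge0$ is the prior factor of a family times its marginal likelihood. We assume $Z>0$, and the posterior of a network is its weight divided by $Z$.

A *cluster tree* is a tree whose nodes $j$ carry sets $U_j\subseteq V$, with two properties. Each variable $v$ is assigned to a node $j(v)$ with $\{v\}\cup C_v\subseteq U_{j(v)}$, and the clusters containing any given variable form a subtree. Its *width* $c$ is the size of the largest cluster. A *cluster path* is a cluster tree that is a path. We take the tree as given and do not count the cost of reading it. The notation $O^*$ hides factors polynomial in $c$.

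For $A\subseteq V$, write $\bar A=V\setminus A$, and let
$$\partial A=\{v\in A: v\in C_x\text{ for some }x\in\bar A\}.$$
A *partial network on $A$* is an acyclic choice of parent sets for the variables of $A$ only. The parents may lie outside $A$. For a partial network $G$ on $A$ and $v\in A$, let $R_G(v)$ be the set of ancestors of $v$ outside $A$. Note that $R_G(v)\subseteq\partial\bar A$.

Our algorithms repeatedly *merge* two disjoint sets $A_1,A_2$. For a merge we always write
$$A=A_1\cup A_2,\qquad A_3=\bar A,\qquad S_i=\partial A_i,\qquad S=S_1\cup S_2\cup S_3 .$$
The definitions give $\partial\bar A_i\subseteq S\setminus S_i$ for $i=1,2,3$. The following normal form is essentially the dtree of [5].

**Proposition 2.1:** *A cluster tree of width $c$ yields $n-1$ merges that build $V$ from singletons, each with $|S|\le c$. For a cluster path we can also take $|A_2|=1$ in every merge.*

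**Proof:** Root the tree, at an end if it is a path, and work upwards. At node $j$, take the nonempty sets built at its children and the singletons assigned to $j$, and merge them one at a time.

Consider such a merge and a variable $v\in S_i$, say $v\in C_x$ with $x\notin A_i$. The nodes $j(v)$ and $j(x)$ do not lie in a common component of the tree minus $j$, so $j$ is on the path between them. Both of their clusters contain $v$. Hence $v\in U_j$. ∎

## 3 The "Interleaving" Algorithm

In this section we define the table entries, count them, and show that they suffice for maximization.

### 3.1 Interleavings

**Definition 3.1:** Let $S$ be a set partitioned into color classes, some possibly empty. An *interleaving* of $S$ is a sequence $\sigma=(B_1,\dots,B_m)$ of nonempty single-colored blocks that partition $S$, in which consecutive blocks have different colors. We write $u\prec_\sigma v$ if $u$ is in an earlier block than $v$. ∎

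A *cross pair* is a pair of variables of different colors. A total order induces an interleaving when we cut it into maximal runs of one color. Two orders induce the same interleaving exactly when they agree on all cross pairs. Thus interleavings are the acyclic orientations of a complete multipartite graph. An interleaving also induces one on any subset, and on any coarser coloring.

A *state* of $A$ is an interleaving of the two classes $\partial A$ and $\partial\bar A$. In a merge, an interleaving $\sigma$ of $(S_1,S_2,S_3)$ induces states $\sigma|A_1$, $\sigma|A_2$ and $\sigma|A$.

**Example 3.2:** Two-color interleavings are counted by the poly-Bernoulli numbers [4]. A separator of ten variables has $3{,}628{,}800$ orders. It has $329{,}462$ states if five variables belong to each side, and one state if all belong to the same side. ∎

In Section 4 we also need to count *$q$-tuples*. These are sequences of $q$ possibly empty interleavings whose ground sets partition $S$.

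**Proposition 3.3:** *Fix $r\in\{2,3\}$ and $q\ge1$, and let $c\ge2$.*

1. *Every $r$-colored set of size at most $c$ has $O(c^{q+1}\Phi_r(c))$ $q$-tuples.*
2. *Some $r$-colored set of size $c$ has $\Omega(\Phi_r(c))$ interleavings.*

**Proof:** We use the standard substitution for words without equal neighbors [6]. A block of color $i$ has exponential generating function $e^{x_i}-1=z_i/(1-z_i)$, where $z_i=1-e^{-x_i}$. Cutting arbitrary words into maximal runs shows that the products of these series, summed over color sequences without equal neighbors, give $1/(1-\sum_iz_i)$. Let $N(a)$ be the number of $q$-tuples for class sizes $a=(a_1,\dots,a_r)$. Then

$$\sum_aN(a)\prod_i\frac{x_i^{a_i}}{a_i!}=\Big(1-\sum_i(1-e^{-x_i})\Big)^{-q}.\tag{1}$$

The series converges for $x_i\ge0$ whenever the bracket is positive.

For part 1, appending a new variable at the end of a tuple is injective, so we may assume $\sum a_i=c$. Put $x_i=\lambda_r(1-1/c)\,a_i/c$. By concavity,
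$$\sum_i(1-e^{-x_i})\le r-(r-1)e^{\lambda_r/(rc)}\le1-\frac{\lambda_r}{2c}.$$
So (1) is $O(c^q)$ at this point. Keeping one term, with the convention $0^0=1$, we get
$$N(a)\le O(c^q)\,\lambda_r^{-c}\,c^c\prod_i\frac{a_i!}{a_i^{a_i}}=O(c^{q+1}\Phi_r(c))$$
by Stirling's formula.

For part 2, take $q=1$ and all $x_i=x$. The number of interleavings, summed over the $r^c$ colorings, is $c!$ times the coefficient of $x^c$ in $1/(re^{-x}-r+1)$. This function has a unique pole of least modulus, a simple pole at $\lambda_r/r$. The sum is therefore $\Theta(r^c\Phi_r(c))$, and some coloring attains the average. ∎

If one of three classes is a single variable, we can cut a $q$-tuple at that variable and obtain a two-colored $(q+1)$-tuple. Hence every merge on a cluster path has only $O^*(\Phi_2(c))$ $q$-tuples.

### 3.2 Maximization

Consider a merge, and partial networks $G_1,G_2$ on $A_1,A_2$. Their *summary* is the digraph $Q$ on $S$ in which $v\in S_i$ has the in-neighbors $\mathrm{in}(v)=R_{G_i}(v)$, for $i=1,2$. Variables of $S_3$ have no in-neighbors. Every arc of $Q$ joins a cross pair.

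**Proposition 3.4:** *$G=G_1\cup G_2$ is acyclic if and only if $Q$ is. In that case, for $v\in S_1\cup S_2$, the set $R_G(v)$ consists of the ancestors of $v$ in $Q$ that lie in $S_3$.*

**Proof:** Each arc of $Q$ stands for a path in $G$. Conversely, take a cycle of $G$, which must visit both $A_1$ and $A_2$, or a path from $S_3$ to $v$. Cut it into maximal stretches within one $A_i$. The last variable of each stretch is in $S$, and the last variables of consecutive stretches are joined by an arc of $Q$. ∎

A partial network $G$ on $A$ *respects* an interleaving $\sigma$ if $u\prec_\sigma v$ whenever $v\in A$ occurs in $\sigma$ and $u\in R_G(v)$. The algorithm is shown in Figure 1.

> **Input:** Weights $w$ and the merges of Proposition 2.1.
>
> **Output:** The maximal weight of a network.
>
> - For each variable $v$ and state $\tau$ of $\{v\}$, let $W_{\{v\}}(\tau)$ be the largest weight of a parent set of $v$ that respects $\tau$.
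> - For each merge, go once through the interleavings $\sigma$ of $(S_1,S_2,S_3)$ and compute
> $$W_A(\tau)=\max_{\sigma:\ \sigma|A=\tau}\big(W_{A_1}(\sigma|A_1)+W_{A_2}(\sigma|A_2)\big).$$
> - Return the single entry of $W_V$.

Figure 1: Maximization over interleavings

**Theorem 3.5:** *MRBN can be solved with $O^*(n\,\Phi_3(c))$ operations on a cluster tree of width $c$, and with $O^*(n\,\Phi_2(c))$ operations on a cluster path.*

**Proof:** We prove two statements by induction over the merges. Both are immediate for singletons.

First, $W_A(\tau)$ is the weight of some partial network on $A$ that respects $\tau$. Indeed, if each $G_i$ respects $\sigma|A_i$, then all arcs of $Q$ go forward in $\sigma$. By Proposition 3.4, $G_1\cup G_2$ is acyclic and respects $\sigma|A$.

Second, let $G$ be a network with topological order $\pi$, and let $\tau$ be the state of $A$ induced by $\pi$. Then $W_A(\tau)$ is at least the weight of $G$ on $A$. To see this, use the $\sigma$ induced by $\pi$.

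For $A=V$ these statements prove correctness, and back-tracing recovers the network. The states of a singleton correspond to subsets of $C_v$, so its table takes $O(k2^k)$ operations, where $k<c$. Proposition 3.3 bounds the cost of a merge. ∎

## 4 Averaging over Networks

In this section the weight of a partial network is the product of its family weights. Let $M_A(\sigma)$ be the total weight of the partial networks on $A$ that respect $\sigma$. We want the table of $M_A$ on the states of $A$. The single entry of $M_V$ is $Z$.

**Example 4.1:** Let $u$ and $v$ be each other's only candidate. If we replace $(\max,+)$ by $(+,\times)$ in Figure 1, the empty network is counted under both $(u,v)$ and $(v,u)$. We can repair this by using $(v,u)$ only when $u$ could not have come first, that is, when $v\to u$ is present. ∎

We extend this repair by giving each pair of partial networks one canonical interleaving. It comes from repeatedly removing sources, as in Kahn's algorithm [12] and the layerings of [18, 21]. Those layerings are defined on the whole network. Ours depends on the merge, so the canonical choices of successive merges do not agree. We therefore need a second step that converts between them without enlarging the tables by an exponential factor.

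### 4.1 Tight Networks

Let $S$ be a set with ordered colors, such that $S\cap A$ is one color class and $S\setminus A\supseteq\partial\bar A$. For an interleaving $\sigma=(B_1,\dots,B_m)$ of $S$, put $P_j=B_1\cup\dots\cup B_{j-1}$. Let $p(j)$ be the largest index $p<j$ such that the color of $B_p$ is at least that of $B_j$, if there is one.

**Definition 4.2:** A partial network $G$ on $A$ is *tight* for $\sigma$ if, for every block $B_j\subseteq A$ and every $v\in B_j$,

1. $R_G(v)\subseteq P_j$, and
2. $R_G(v)\not\subseteq P_{p(j)}$, if $p(j)$ is defined.

We write $D_A(\sigma)$ for the total weight of the partial networks that are tight for $\sigma$. ∎

In a merge, we apply this to $A_1$ and $A_2$ with the colors $S_1<S_2<S_3$. We apply it to $A$ with the colors $S_1\cup S_2<S_3$.

**Proposition 4.3:** *For every interleaving $\tau$ of $(S_1\cup S_2,\,S_3)$,*
$$D_A(\tau)=\sum_\sigma D_{A_1}(\sigma)\,D_{A_2}(\sigma),\tag{2}$$
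*where $\sigma$ ranges over the interleavings of $(S_1,S_2,S_3)$ that induce $\tau$.*

**Proof:** Fix $G_1,G_2$, with union $G$ and summary $Q$. We show that the right side counts this pair once if $G$ is acyclic and tight for $\tau$, and otherwise not at all.

Let $F\subseteq S_1\cup S_2$ be a block of $\tau$. Let $P$ be the union of all earlier blocks, and let $J\subseteq S_3$ be the block just before $F$, if there is one. Tightness for $\tau$ says that for every such $F$ and $v\in F$, the set $R_G(v)$ lies in $P$ and meets $J$ if $J$ exists. Call $F$ *good* if

- (a) $\mathrm{in}(v)\subseteq P\cup F$ for all $v\in F$;
- (b) $Q$ has no cycle within $F$;
- (c) if $J$ exists, then $\mathrm{in}(v)$ meets $J\cup F$ for all $v\in F$.

*Step 1: $G$ is acyclic and tight for $\tau$ if and only if every $F$ is good.* We use Proposition 3.4 throughout.

Suppose every $F$ is good. By (a), no arc of $Q$ leads to an earlier block. With (b), this shows that $Q$ is acyclic and that $R_G(v)\subseteq P$ for $v\in F$. If $J$ exists, (c) lets us walk backwards from $v$ inside $F$ until we reach $J$, and by (b) the walk ends. So $G$ is tight.

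Suppose instead that $G$ is acyclic and tight. Then (b) holds. Let $v\in F$ and $x\in\mathrm{in}(v)$. If $x\in S_3$, then $x\in P$. Otherwise $R_G(x)\subseteq R_G(v)\subseteq P$, so tightness at $x$ rules out a block later than $F$. This proves (a) for all blocks. If $J$ exists, there is a path in $Q$ from $J$ to $v$. By (a) it stays in $J\cup F$, and its last arc gives (c).

*Step 2: counting the choices of $\sigma$.* Choosing $\sigma$ means splitting each $F$ into blocks $F_1,F_2,\dots$ of alternating colors 1 and 2. Since $J$ has the highest color, the conditions of Definition 4.2 on the variables of $F$ depend only on the splitting of $F$. They imply (a), (b) and (c). It remains to show that a good $F$ has exactly one splitting that satisfies them.

Call $v\in F$ *ready at step $j$* if $\mathrm{in}(v)\subseteq P\cup F_1\cup\dots\cup F_{j-1}$. In the *greedy* splitting, $F_j$ consists of all ready unplaced variables of color 1 or, if there are none, all those of color 2. By (a) and (b) this exhausts $F$. The colors alternate, because $Q$ has no arc within a color.

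A splitting is the greedy one exactly when each $v\in F_j$ is ready at step $j$, and is not ready at any earlier step whose color is at least that of $v$. The first requirement is condition 1. Readiness persists, so the second needs checking only at the last such step. If this step exists, the second requirement is condition 2. If it does not, condition 2 is either absent or says $\mathrm{in}(v)\not\subseteq P\setminus J$, which holds by (c). Thus a splitting satisfies the conditions if and only if it is greedy. ∎

### 4.2 Converting between Tables

By inclusion–exclusion, $D_A(\sigma)$ is a signed sum of up to $2^{|S\cap A|}$ values of $M_A$. Evaluating these sums separately would lose the saving of Section 3. We share work by treating one variable at a time, as in Yates's algorithm [23]. The variables are taken in an order that depends on $\sigma$, which keeps the number of intermediate values small.

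**Proposition 4.4:** *In the setting of Definition 4.2, let $|S|\le c$ and let $T$ be the number of 3-tuples of $S$. Each of the tables $(M_A(\sigma))_\sigma$ and $(D_A(\sigma))_\sigma$ can be computed from the other with $O^*(T)$ operations.*

**Proof:** A *condition list* $\Gamma$ gives each $v\in S\cap A$ a set $\mathrm{up}(v)\subseteq S\setminus A$. It also gives some variables, called *marked*, a set $\mathrm{lo}(v)\subsetneq\mathrm{up}(v)$. Let $\mathrm{val}(\Gamma)$ be the total weight of the partial networks with $R_G(v)\subseteq\mathrm{up}(v)$ for all $v\in S\cap A$, and $R_G(v)\not\subseteq\mathrm{lo}(v)$ for marked $v$.

Definition 4.2 describes a list $\Gamma_\sigma$, with $\mathrm{up}(v)=P_j\setminus A$ and $\mathrm{lo}(v)=P_{p(j)}\setminus A$ for $v\in B_j$. The inclusion is strict because $B_{j-1}$ lies outside $A$. The value of $\Gamma_\sigma$ is $D_A(\sigma)$. With all marks removed, its value is $M_A(\sigma)$.

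If $\Gamma$ has marks, let $x$ be the marked variable with the largest $|\mathrm{up}(x)|$, breaking ties by a fixed numbering. Obtain $\Gamma'$ by unmarking $x$. Obtain $\Gamma''$ by unmarking $x$ and also *lowering* it, which replaces $\mathrm{up}(x)$ by $\mathrm{lo}(x)$. Then
$$\mathrm{val}(\Gamma)=\mathrm{val}(\Gamma')-\mathrm{val}(\Gamma'').\tag{3}$$
Let $\mathcal L$ be the set of lists reachable from the lists $\Gamma_\sigma$ by these two operations. We generate it by graph search, storing each list once.

*The size of $\mathcal L$.* Suppose $\Gamma$ is reached from $\Gamma_\sigma$, and fix a total order inducing $\sigma$. Every upper set of $\Gamma$ is an initial segment of $S\setminus A$ in this order. So we can reposition the variables of $S\cap A$ to make $\mathrm{up}(v)$ exactly the set of predecessors of $v$ outside $A$. In particular, a list without marks is the unmarked form of $\Gamma_{\sigma'}$ for some interleaving $\sigma'$. There are at most $T$ of these.

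Now suppose $\Gamma$ has marks, and let $B_j$ be the last block of $\sigma$ with a marked variable. Marks are removed from the last block backwards, so the conditions on earlier blocks are untouched. Split $B_j$ into its marked part $B$, its lowered part $X$, and the rest $Y$.

Any later block $B_{j'}\subseteq A$ has $p(j')\ge j$, so its upper sets contain $P_j\setminus A$ even after lowering. Hence there is an interleaving $\rho$ of $Y\cup B_{j+1}\cup\dots\cup B_m$ such that every $v\in A$ occurring in it has
$$\mathrm{up}(v)=\big(P_j\cup\{u:u\prec_\rho v\}\big)\setminus A.$$
Consider the 3-tuple
$$(B_1,\dots,B_{j-1},B),\qquad(X),\qquad\rho.$$
Its first entry determines $p(j)$, the conditions on its own variables, and the common upper set of the variables in $X$. Together with $\rho$, it determines the remaining conditions. So the tuple determines $\Gamma$, and $|\mathcal L|\le2T$.

*From $M_A$ to $D_A$.* The lists without marks have known values. Apply (3) in order of increasing number of marks.

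*From $D_A$ to $M_A$.* Define the height of a list as $\sum_v|\mathrm{up}(v)|$. The list $\Gamma'$ has the same height as $\Gamma$, and $\Gamma''$ has smaller height. Suppose all values below height $h$ are known. For each $\Gamma_\sigma$ of height $h$, start from $D_A(\sigma)$ and remove the marks one at a time, using $\mathrm{val}(\Gamma')=\mathrm{val}(\Gamma)+\mathrm{val}(\Gamma'')$. This gives every unmarked list of height $h$. Equation (3) then gives the other lists of that height. ∎

### 4.3 Sums, Posteriors and Samples

> **Input:** The tables $M_{A_1}$ and $M_{A_2}$ on states.
>
> **Output:** The table $M_A$ on states.
>
> 1. For $i=1,2$ and each interleaving $\sigma$ of $(S_1,S_2,S_3)$, set $M_{A_i}(\sigma)=M_{A_i}(\sigma|A_i)$. Convert these tables to $D_{A_i}$.
> 2. Compute $D_A$ by (2).
> 3. Convert $D_A$ to $M_A$ on the interleavings of $(S_1\cup S_2,S_3)$.
> 4. For each state of $A$, append the variables of $(S_1\cup S_2)\setminus\partial A$ at the end and read off the value.

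Figure 2: One merge of the averaging algorithm

**Theorem 4.5:** *On a cluster tree of width $c$, $O^*(n\,\Phi_3(c))$ operations suffice to compute $Z$, to compute the posterior of every parent set and every arc, and to draw one network exactly from the posterior. On a cluster path, $O^*(n\,\Phi_2(c))$ operations suffice.*

**Proof:** The tables of singletons are sums over subsets and take $O(k2^k)$ operations. Steps 1–3 of Figure 2 are correct by Propositions 4.3 and 4.4. Step 4 is correct because a variable placed after all of $S_3$ is unconstrained. Proposition 3.3 with $q=3$ bounds the cost. This gives $Z$.

The set $S$ is symmetric in $A_1,A_2,A_3$. So the same procedure computes $M_{\bar A_1}$ from $M_{A_2}$ and $M_{A_3}$, and likewise $M_{\bar A_2}$. A downward pass, starting from $M_\emptyset=1$, gives $M_{V\setminus\{v\}}$ for every $v$.

A partial network on $V\setminus\{v\}$ can be extended by $\mathbf{Pa}(v)=Y$ exactly when $v$ is an ancestor of no member of $Y$. The networks with $\mathbf{Pa}(v)=Y$ therefore have total weight
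$$w(v,Y)\,M_{V\setminus\{v\}}(\tau_Y),\tag{4}$$
where $\tau_Y$ is the state induced by listing $Y$, then $v$, then $C_v\setminus Y$. Dividing by $Z$ gives the posterior of $Y$. Arc posteriors are sums of these.

To sample, traverse the tree of merges depth first. At a leaf $v$, draw $Y$ in proportion to (4), and set the other weights of $v$ to zero. On entering a set, recompute the table of its complement from those of its sibling and its parent's complement. On leaving a set, recompute its own table. Each draw then uses the current weights, so it follows the posterior conditioned on the earlier draws. The traversal takes $3(n-1)$ merges. ∎

Although the algorithm subtracts, every table entry is the total weight of a set of partial networks. With rational input weights, exact arithmetic needs only numbers of polynomial length.

## 5 Lower Bounds

We now show that the bounds of Theorem 3.5 are optimal for dynamic programming. This holds even for algorithms that are tailored to $H$ and ignore the given cluster tree.

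### 5.1 Pure Dynamic Programming

A *$(\max,+)$ circuit* has the weights $w(v,Y)$ and real constants as inputs, and binary $\max$ and $+$ gates. It *solves MRBN on $H$* if it outputs the optimal weight for all real $w$. The algorithm of [8] and that of Figure 1 are such circuits.

Lower bounds in this model go back to Jerrum and Snir [11]. Bounds in terms of width are known for independent sets and for connectivity problems [13, 17]. We use the exchange argument of [11]. We locate a useful gate through pairwise intersecting subtrees, in the spirit of the treewidth bounds of [16].

For networks $G,G'$ and $X\subseteq V$, the two *hybrids along $X$* take the parent sets of the variables in $X$ from one network, and the remaining parent sets from the other. A set $K$ *locks* $G$ and $G'$ if, whenever $X$ contains some but not all of $K$, one of the two hybrids has a cycle.

**Proposition 5.1:** *Let $G^1,\dots,G^N$ be networks. For each $\alpha$, let $\mathcal K_\alpha$ be a nonempty family of pairwise intersecting sets of at least two variables. Suppose that for all $\beta\ne\alpha$, some member of $\mathcal K_\alpha$ locks $G^\alpha$ and $G^\beta$. Then every $(\max,+)$ circuit that solves MRBN on $H$ has at least $N$ gates.*

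**Proof:** A *derivation* is obtained by unfolding the circuit into a tree and keeping one argument of each $\max$ gate and both arguments of each $+$ gate. It computes an affine form with an integer coefficient vector. The output is the maximum of these forms.

Scaling $w$ to infinity shows that the coefficient vectors have the same convex hull as the 0/1 vectors that list the families of the networks. Each of the latter is a vertex of this hull, and the hull has no other integer point. So every network has a derivation, and every derivation reads exactly the families of one network, once each.

Fix a derivation of $G^\alpha$. Delete the branches that read only constants, and suppress nodes with one child. The result is a binary tree with leaf set $V$ whose internal nodes are $+$ gates. The subtrees spanned by the members of $\mathcal K_\alpha$ intersect pairwise, so by the Helly property of trees they share a node. We can take this node to be internal, since each subtree has at least two leaves.

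Let $g_\alpha$ be the gate at this node, and let $X_1,X_2$ be the variables read below its two arguments. The node lies on a path between two members of each $K\in\mathcal K_\alpha$. So for each $K$, one of $X_1,X_2$ contains some but not all of $K$.

Suppose $g_\alpha=g_\beta$ with $\alpha\neq\beta$. Exchanging the sub-derivations at the $i$-th argument of this gate gives two derivations, and hence two networks. Each reads one family per variable, so the two sub-derivations cover the same set $X_i$. Thus both hybrids along $X_i$ are acyclic, for $i=1,2$. Then no member of $\mathcal K_\alpha$ locks $G^\alpha$ and $G^\beta$, a contradiction. ∎

### 5.2 A Hard Candidate Graph

Fix $r\in\{2,3\}$ and a colored set $S=S_1\cup\dots\cup S_r$ of size $s$ with at least two cross pairs. Since $r\le3$, any two cross pairs meet a common class. Number the unordered pairs $\{e,f\}$ of distinct cross pairs from $1$ to $m$. The graph has $r$ *arms*, with positions $0,\dots,3m$ on each, and three kinds of parts.

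**Lines.** Each $v\in S$ has a variable $v_{i,t}$ at each position $t$ of each arm $i$. The variable at position $0$ is shared by all arms. If $v\in S_i$, arm $i$ has the arcs $v_{i,t}\to v_{i,t-1}$. Otherwise it has the arcs $v_{i,t-1}\to v_{i,t}$. So the line of $v$ runs inwards on its own arm and outwards on the others.

**Rungs.** Write each cross pair in a fixed order. A rung for $e=(u,v)$ at position $t$ of arm $i$ consists of two new variables $y,\bar y$ with the arcs
$$u_{i,t}\to y\to v_{i,t},\qquad v_{i,t}\to\bar y\to u_{i,t}.$$
For the $h$-th pair $\{e,f\}$, choose $i$ such that $S_i$ meets both $e$ and $f$. On arm $i$, put a rung for $e$ at position $3h-2$ and a rung for $f$ at position $3h-1$.

**Connectors.** Let $y_e,y_f$ be the variables $y$ of these two rungs. Add three new variables $a_e,z,a_f$, with arcs in both directions along the path $y_e,a_e,z,a_f,y_f$. Each $h$ has its own such variables.

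There are $O(s^5)$ variables, each with at most two candidates.

To build a cluster tree, start with the cluster of the $s$ variables at position $0$. Along each arm, pass from position $t-1$ to $t$ one line at a time, adding $v_{i,t}$ and then dropping $v_{i,t-1}$. On the arm chosen for $h$, keep its seven rung and connector variables in all clusters from position $3h-3$ to $3h$. This covers every family and has width $s+8$. For $r=2$ it is a path.

For an interleaving $\sigma$ of $S$, define $G_\sigma$ as follows. It contains all arcs into line variables, which we call *permanent*. At each rung for $e=(u,v)$ it also contains
$$\begin{aligned}&u_{i,t}\to y,\quad a_e\to y,\quad a_e\to z&&\text{if }u\prec_\sigma v,\\ &v_{i,t}\to\bar y,\quad y\to a_e,\quad z\to a_e&&\text{if }v\prec_\sigma u.\end{aligned}$$
Each $a_e$ is a source or a sink, so no cycle passes through a connector. Each line is acyclic, and every passage from one line to another goes forward in $\sigma$. Hence $G_\sigma$ is a network.

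Let $K_e$ consist of the variables $y,\bar y,a_e,z$ of all rungs for $e$. Any two sets $K_e,K_f$ share a variable $z$.

**Proposition 5.2:** *If $\sigma$ and $\sigma'$ order $e$ differently, then $K_e$ locks $G_\sigma$ and $G_{\sigma'}$.*

**Proof:** Let $e=(u,v)$, with $u\prec_\sigma v$ and $v\prec_{\sigma'}u$. Say that $x$ is *tied* to $x'$ if the permanent arcs, the arcs of $G_\sigma$ into $x$, and the arcs of $G_{\sigma'}$ into $x'$ contain a cycle. If $X$ separates two tied variables, one of the hybrids contains this cycle. So it suffices to show that ties connect $K_e$.

Within a rung, $y$ is tied to $\bar y$, and both $y$ and $z$ are tied to $a_e$. All rungs for $e$ lie on the arms of $u$ and $v$. Along the union of these two arms, the lines of $u$ and $v$ run in opposite directions.

Take two rungs $(y_1,\bar y_1)$ and $(y_2,\bar y_2)$, in the order in which the line of $u$ meets them. Follow the line of $u$ from the first rung to the second, cross through $y_2$, follow the line of $v$ back, and cross through $\bar y_1$. This cycle ties $y_2$ to $\bar y_1$. ∎

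**Theorem 5.3:** *Let $r\in\{2,3\}$, let $c$ be sufficiently large, and let $n\ge c^6$. There is a candidate graph on $n$ variables, with $k=2$ and a cluster tree of width $c$, on which every $(\max,+)$ circuit solving MRBN has $\Omega(n\,\Phi_r(c)/c^{13})$ gates. For $r=2$ the cluster tree is a path.*

**Proof:** Take $s=c-8$ and a coloring from Proposition 3.3(2). It has $\Omega(\Phi_r(c)/c^8)$ interleavings. Form $\Omega(n/c^5)$ disjoint copies of the graph, pad with isolated variables, and join the cluster trees end to end.

Fix an interleaving $\sigma_0$. For each copy $\ell$ and each $\sigma\ne\sigma_0$, take the network that is $G_\sigma$ on copy $\ell$ and $G_{\sigma_0}$ on the others. Give it the family of sets $K_e$ of copy $\ell$. Every other network in this collection uses a different interleaving on copy $\ell$. Propositions 5.2 and 5.1 give the bound. ∎

The same bound holds for $(+,\times)$ circuits with positive constants that compute $Z$, since their derivations also read exactly the networks.

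### 5.3 General Algorithms

For cluster paths we can also relate our bound to algorithms of any kind. The reduction sends information along parallel lines, as in [19], and uses branching programs to lose only a small factor, as in [1].

**Theorem 5.4:** *A randomized polynomial-time algorithm maps a Boolean formula $\varphi$ on $N$ variables to an instance of MRBN and a threshold. The instance has $k=2$ and a cluster path of width $c$, where $\Phi_2(c)\le2^NN^{O(1)}$ and $N\le c^2$. If $\varphi$ is unsatisfiable, no network reaches the threshold. Otherwise, some network does with probability at least $1/2$.*

**Proof:** Let $s$ be least such that some two-colored set $S_1\cup S_2$ of size $s$ has at least $2^{N+1}$ interleavings. We can find it from (1). Then $N\le s^2$, and $\Phi_2(s-1)=O(2^N)$ by Proposition 3.3(2).

Put $d=|S_1||S_2|$. Encode an interleaving by $\beta(\sigma)\in\{0,1\}^d$, whose bit for $(u,v)\in S_1\times S_2$ is 1 if $u\prec_\sigma v$. Draw a uniformly random affine map $\psi:\mathbb F_2^d\to\mathbb F_2^N$. The values $\psi(\beta(\sigma))$ are uniform and pairwise independent. By Chebyshev's inequality, they include any fixed assignment with probability at least $1/2$.

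The function $\varphi\circ\psi$ has a formula of polynomial size, which can be balanced to logarithmic depth. Barrington's theorem [2] converts such a formula, in polynomial time, into a program of $L$ steps. Each step reads one prescribed bit and updates a state with five possible values. It remains to encode the question of whether this program accepts some $\beta(\sigma)$.

Build a line for each element of $S$ over $L+2d$ positions, directed rightwards for $S_1$ and leftwards for $S_2$. A *1-bridge* for $(u,v)$ at position $t$ is a new variable $y$ with $u_t\to y\to v_t$. A *0-bridge* has $v_t\to y\to u_t$. We place bridges as follows.

- The first $d$ positions hold one 0-bridge for each pair. The last $d$ positions hold one 1-bridge for each pair.
- Each step of the program has one middle position. For each state and bit $b$, it holds a $b$-bridge for the pair read at that step. At the first step we keep only the initial state, and at the last step only accepting transitions.
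- Two middle bridges are joined in both directions if they belong to the same step, or to consecutive steps with mismatched states.

Call a set of bridges *feasible* if, together with the lines, it induces an acyclic graph. We claim that there is a feasible set of size at least $L+d$ exactly when some $\beta(\sigma)$ is accepted.

Given such a $\sigma$, take the bridges of the accepting computation and the end bridges that agree with $\beta(\sigma)$. No two are joined, and all go forward in $\sigma$, so they are feasible.

Conversely, a 0-bridge forms a cycle with any 1-bridge to its right for the same pair. A feasible set of size at least $L+d$ therefore has exactly one end bridge per pair and one bridge per step. The end bridges define a vector $\beta$. The middle bridges agree with $\beta$ and form an accepting computation. A cycle in the orientation $\beta$ would lift to a cycle through the lines and end bridges. So $\beta=\beta(\sigma)$ for some $\sigma$.

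All in-degrees are bounded by a constant. Reduce them to two by collecting the arcs into each variable through a binary tree of new variables. Give a variable weight 0 unless it takes all its candidates. In that case, give a bridge weight 1, and any other variable a weight $\Lambda$ larger than the number of bridges.

A set of variables can simultaneously take all their candidates exactly when it induces an acyclic subgraph. So the required threshold is $L+d$ plus $\Lambda$ times the number of non-bridge variables. Finally, advance the lines one at a time, keeping all bridge and tree variables within two positions of the current one. This gives a cluster path of width $s+O(1)$. ∎

Consequently, an algorithm for cluster paths with running time $n^{O(1)}\Phi_2(c)/c^{\omega(1)}$ would decide satisfiability of all polynomial-size formulas in randomized time $2^N/N^{\omega(1)}$. This applies to computing $Z$ as well. There are at most $4^n$ networks, so the optimum can be read from $Z$ after replacing each weight $w$ by $5^{nw}$.

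## 6 Conclusion

We have answered two questions about cluster trees. First, a dynamic program needs to know only how the variables of different sides interleave. Its optimal cost per variable is $\Phi_3(c)$ on trees and $\Phi_2(c)$ on paths, up to polynomial factors. In particular, branching in the cluster tree has an exponential price in this model. Second, exact Bayesian averaging fits within the same bounds. For large $c$, it takes fewer operations than listing the orders of one cluster.

These are worst-case results, and we have not implemented the algorithms. The recursion of Figure 1 never examines more interleavings in a merge than there are orders of the cluster. The averaging algorithm has a larger polynomial overhead, and its subtractions would need care in floating point.

Two questions remain open. Theorem 5.3 does not cover circuits with subtraction, so an algebraic method might bring the cost of averaging on trees closer to $\Phi_2(c)$. In the other direction, we do not know whether averaging can reach $\Phi_3(c)$ without subtraction.
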